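\documentclass[reqno]{article}
\usepackage{amssymb,amsmath}

\def\Og{\mathcal{O}}
\def\Om{\Omega}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\Fin}{\hfill$\Box$\par\medskip}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{A short proof of null controllability for two\\ semilinear parabolic-elliptic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the two null controllability theorems of Fern\'andez-Cara, Limaco and de~Menezes for parabolic-elliptic systems with one distributed control.
The nonlinearities are globally Lipschitz and vanish at the origin, the elliptic equation is linear and coercive in its own unknown, and the uncontrolled equation is coupled to the other one through a non-zero constant coefficient.
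Starting from the Carleman inequality for the scalar heat operator, one application of the contraction principle gives a regular control in each equation.
Either control is then removed by an explicit change of unknown.
No coupled adjoint system, linearization or compactness argument is needed.
\end{abstract}

\noindent{\bf Mathematics Subject Classification 2020:} 93B05, 93C20, 35M33.

\noindent{\bf Keywords:} Null controllability, parabolic-elliptic systems, fictitious controls, contraction principle.

\section{Introduction and main results}\label{Sec1}

Consider a bounded connected open set $\Om\subset\R^N$ ($N\geq1$) of class $C^2$, a non-empty open subset $\Og\subset\Om$ and a time $T>0$.
Put $Q=\Om\times(0,T)$ and $\Sigma=\partial\Om\times(0,T)$.
We write $(\cdot\,,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $H=L^2(\Om)$, and $\mu_1$ for the first Dirichlet eigenvalue of $-\Delta$.

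We are concerned with the systems
\begin{equation}\label{sysv}
\left\{
\begin{array}{ll}
y_t-\Delta y=F(y,z)+v1_\Og,\quad -\Delta z=f(y,z) & \text{in } Q,\\
y=z=0 \ \text{ on } \Sigma,\qquad y(\cdot\,,0)=y^0 & \text{in } \Om
\end{array}
\right.
\end{equation}
and
\begin{equation}\label{sysw}
\left\{
\begin{array}{ll}
y_t-\Delta y=F(y,z),\quad -\Delta z=f(y,z)+w1_\Og & \text{in } Q,\\
y=z=0 \ \text{ on } \Sigma,\qquad y(\cdot\,,0)=y^0 & \text{in } \Om.
\end{array}
\right.
\end{equation}
Our standing assumptions are
\begin{equation}\label{hyp}
\left\{
\begin{array}{l}
f(y,z)=f_0(y)+dz, \text{ where } d\in\R \text{ and } d<\mu_1,\\
F \text{ and } f_0 \text{ are globally Lipschitz},\quad F(0,0)=f_0(0)=0.
\end{array}
\right.
\end{equation}
Let $\ell>0$ be a Lipschitz constant for $f_0$ and for $F$ in each variable.
Given $y^0\in H$ and a control in $L^2(\Og\times(0,T))$, each system has a unique solution with
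\begin{equation}\label{class}
y\in L^2(0,T;H^1_0(\Om)),\quad y_t\in L^2(0,T;H^{-1}(\Om)),\quad z\in L^2(0,T;D),
\end{equation}
where $D=H^2(\Om)\cap H^1_0(\Om)$; see Appendix~A.

Following Fern\'andez-Cara, Limaco and de~Menezes~\cite{FLM}, we call either system {\it null-controllable} at time $T$ if there is a constant $C$ with the following property.
For every $y^0\in H$, some control of norm at most $C\|y^0\|$ in $L^2(\Og\times(0,T))$ produces a solution with
\begin{equation}\label{null}
z\in C^0([0,T];H),\qquad y(\cdot\,,T)=z(\cdot\,,T)=0.
\end{equation}

We will prove the following two results.

\begin{theorem}\label{T1}
Suppose that \eqref{hyp} holds and that $f_0(y)=cy$ for a constant $c\neq0$.
Then \eqref{sysv} is null-controllable at every time $T>0$.
\end{theorem}

\begin{theorem}\label{T2}
Suppose that \eqref{hyp} holds and that $F(y,z)=F_0(y)+bz$ for a constant $b\neq0$.
Then \eqref{sysw} is null-controllable at every time $T>0$.
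\end{theorem}

These are the main results of~\cite{FLM}, with two differences.
First, Theorem~\ref{T1} is proved there only for $F(y,z)=F_0(y)+bz$.
Secondly, the condition $b\neq0$ is missing from the statement of \cite[Theorem~1.2]{FLM}, although it is assumed in the linear result on which that theorem rests.
It cannot be dropped, whatever $F_0$ is.
Indeed, if $b=0$, then $y$ does not depend on $w$, and for a positive first eigenfunction $y^0$ the comparison principle gives $y\geq e^{-(\mu_1+\ell)t}y^0$.
The asymptotic results of \cite[Section~5]{FLM} are not considered here.

The proof in~\cite{FLM} starts from the scalar Carleman inequalities of Fursikov and Imanuvilov~\cite{FI} and takes five steps for each system.
Local weighted estimates give a Carleman inequality with a single observation for the coupled adjoint system.
An observability inequality follows.
Controls for the linearized system are obtained as limits of minimizers of penalized functionals.
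Kakutani's theorem then covers $C^1$ nonlinearities, and a second limit process covers Lipschitz ones.
Carleman estimates for a coupled adjoint system are also the basis of the work on related models in~\cite{BH,CB,CGP,FLM2,PL}.

Our starting point is the same inequality for the heat operator, but none of those five steps is used.
The Riesz theorem gives controlled solutions of the two {\it uncoupled} equations which are small, in a weighted norm, compared with their source terms.
All the coupling and nonlinear terms can therefore be handled by a single contraction, common to both theorems.
This yields a control $k$ in the parabolic equation and a control $r$ in the elliptic one.
Theorem~\ref{T1} follows on replacing $y$ by $y+r/c$, and Theorem~\ref{T2} on replacing $z$ by $z+k/b$.
The price is that $k$ and $r$ must be regular, and this is read from the formulas that define them.

The individual devices are known.
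The variational construction of controls is due to Fursikov and Imanuvilov~\cite{FI}; for its use in proving regularity of the control, see for instance~\cite{FLTM}.
Contractions produced by a large Carleman parameter were used for scalar equations by Hern\'andez-Santamar\'{\i}a, Le~Balc'h and Peralta~\cite{HLP} and by Ervedoza, Lemoine and M\"unch~\cite{ELM}.
The strategy of adding a fictitious control and then removing it was developed for parabolic systems by Gonz\'alez-Burgos and P\'erez-Garc\'{\i}a~\cite{GP}.
Our contribution is to combine them directly on the nonlinear parabolic-elliptic system, by means of an elliptic control operator that is $C^1$ in time.

Section~\ref{Sec2} recalls the parabolic Carleman inequality and derives the elliptic one from it.
Section~\ref{Sec3} treats the uncoupled equations.
Both theorems are proved in Section~\ref{Sec4}.
Appendix~A contains two standard facts on the heat equation.

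\section{Two scalar Carleman estimates}\label{Sec2}

Set
$$
P=\partial_t-\Delta,\qquad P^*=-\partial_t-\Delta,\qquad A=-\Delta-d.
$$
Since $d<\mu_1$, the self-adjoint operator $A$ is an isomorphism from $D$ onto $H$, and we use $\|Aq\|$ as the norm of $D$.
We also need the spaces
$$
W=L^2(0,T;D)\cap H^1(0,T;H),\qquad W_0=\{q\in W: q(0)=q(T)=0\}.
$$
Fix a non-empty open set $\Og_0\Subset\Og$ and a function $\chi\in C_c^\infty(\Og)$ with $0\leq\chi\leq1$ and $\chi=1$ on $\Og_0$.

The next lemma is the only result from control theory that we quote.
It is due to Fursikov and Imanuvilov~\cite{FI}.
For the dependence on $T$, see \cite[Lemma~1.3]{FG}; the present form is also recalled in \cite[Lemma~3.1]{BH}.

\begin{lemma}\label{LFI}
There are $\alpha_0\in C^2(\overline\Om)$, with $0\leq\alpha_0\leq1$, and positive constants $\lambda_0$, $\sigma$, $C$, all depending only on $\Om$ and $\Og_0$, with the following property.
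Let $T>0$, $\lambda\geq\lambda_0$, $s\geq\sigma(T+T^2)$ and
$$
\alpha=\frac{e^{4\lambda}-e^{\lambda(2+\alpha_0(x))}}{t(T-t)},\qquad
\xi=\frac{e^{\lambda(2+\alpha_0(x))}}{t(T-t)}.
$$
Then every $q\in W$ satisfies
\begin{multline*}
\iint_Q e^{-2s\alpha}\left[(s\xi)^{-1}(|q_t|^2+|\Delta q|^2)+\lambda^2s\xi|\nabla q|^2+\lambda^4(s\xi)^3q^2\right]\\
\leq C\iint_Q e^{-2s\alpha}|P^*q|^2+C\iint_{\Og_0\times(0,T)}e^{-2s\alpha}\lambda^4(s\xi)^3q^2.
\end{multline*}
\end{lemma}

Take $\lambda=\max(\lambda_0,\log7)$ and $a=7(1-e^{\lambda(\alpha_0-2)})$, so that $6\leq a\leq7$.
Define
$$
\tau(t)=\frac{s}{t(T-t)},\qquad \rho(x,t)=e^{\tau(t)a(x)},\qquad m=\rho^{-2}\tau^3\chi,
$$
and
\begin{align*}
I(q)&=\iint_Q\rho^{-2}\left[\tau^{-1}(|q_t|^2+|\Delta q|^2)+\tau|\nabla q|^2+\tau^3q^2\right] && (q\in W),\\
B(p,q)&=\iint_Q\left(\rho^{-2}P^*p\,P^*q+mpq\right) && (p,q\in W),\\
E_t(p,q)&=\int_\Om\left(\rho(\cdot\,,t)^{-2}Ap\,Aq+m(\cdot\,,t)pq\right) && (p,q\in D).
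\end{align*}
Lemma~\ref{LFI}, with $7e^{-4\lambda}s$ in place of $s$, provides constants $\sigma_0$ and $C_0$, independent of $s$ and $T$, such that
\begin{equation}\label{car}
I(q)\leq C_0B(q,q)\qquad\text{for } q\in W,\ s\geq\sigma_0(T+T^2).
\end{equation}
We put $\delta=1/(2\ell)$ and fix $s\geq\sigma_0(T+T^2)$ so large that
\begin{equation}\label{large}
\tau^3\geq\max\left(1,\ 4C_0d^2,\ 4C_0\delta^{-2}\right)\quad\text{on }(0,T).
\end{equation}

\begin{proposition}
With this choice of $s$, one has
\begin{align}
\|\rho^{-1}q\|_{L^2(Q)}^2&\leq\delta^2B(q,q)&&\text{for } q\in W,\label{cp}\\
\|\rho(\cdot\,,t)^{-1}q\|^2&\leq\delta^2E_t(q,q)&&\text{for } q\in D,\ 0<t<T.\label{ce}
\end{align}
\end{proposition}

\noindent{\sc Proof:}
The first inequality is contained in \eqref{car} and \eqref{large}.
The second is also classical, and we obtain it by rescaling time (compare \cite[Lemma~2.1]{CGP}).

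For $q\in W$ and $0<\eps\leq1$, apply \eqref{car} to $q(x,\eps t)$ on $(0,T/\eps)$, with the admissible parameter $s/\eps^2$.
The function $\tau$ is then replaced by $\tau(\eps t)$, so a change of variable gives
$$
\iint_Q\rho^{-2}\tau^3q^2\leq C_0\iint_Q\left(\rho^{-2}|\eps q_t+\Delta q|^2+mq^2\right).
$$
Let $\eps\to0$ and use test functions $\zeta(t)q(x)$, with $q\in D$ and $\zeta\in C_c^\infty(0,T)$ arbitrary.
At every $t\in(0,T)$, we get
$$
\tau^3\|\rho^{-1}q\|^2\leq C_0\int_\Om\left(\rho^{-2}|\Delta q|^2+mq^2\right)
\leq2C_0E_t(q,q)+2C_0d^2\|\rho^{-1}q\|^2.
$$
By \eqref{large}, the last term can be absorbed and \eqref{ce} follows.
\Fin

From now on, $C$ may depend on $\Om$, $\Og$, $T$, $F$ and $f$, hence on $s$, but not on $y^0$.
We will use one more weight, $\theta(t)=e^{5\tau(t)}$.
Since $6\leq a\leq7$ and $|\tau'|\leq C\tau^2$, we have
\begin{equation}\label{weights}
\begin{gathered}
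e^{6\tau}\leq\rho\leq e^{7\tau},\qquad \theta+|\theta'|\leq C\rho,\\
|\partial_t(\rho^{-2})|+|\partial_t^j\partial_x^\gamma m|\leq C\tau^7\rho^{-2}\qquad(j\leq1,\ |\gamma|\leq2).
\end{gathered}
\end{equation}

\section{The control of the uncoupled equations}\label{Sec3}

Let $X$ be the Hilbert space of functions $g$ on $Q$ with $\|g\|_X:=\|\rho g\|_{L^2(Q)}<\infty$.
We show that, up to regular controls supported in $\Og$, both $P$ and $A$ have right inverses of norm at most $\delta$ in $X$.

\begin{proposition}\label{PP}
There are linear maps $S_P:X\to X\cap W_0$ and $K:X\to W_0$ such that, for every $g\in X$, the function $Kg$ vanishes outside $\Og\times(0,T)$ and
$$
PS_Pg=g+Kg,\qquad\|S_Pg\|_X\leq\delta\|g\|_X,\qquad\|\theta S_Pg\|_W+\|Kg\|_W\leq C\|g\|_X.
$$
\end{proposition}

\noindent{\sc Proof:}
Let $V$ be the completion of $W$ for the scalar product $B$.
By \eqref{car}, its elements are functions $p\in L^2_{\rm loc}(0,T;D)$ with $I(p)<\infty$.
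The formula for $B$ and the inequalities \eqref{car} and \eqref{cp} extend to $V$.
By \eqref{cp} and the Riesz theorem, there is a unique $p\in V$ with
$$
B(p,q)=\iint_Qgq\quad\forall q\in V,\qquad\text{and}\qquad B(p,p)^{1/2}\leq\delta\|g\|_X.
$$
Define $S_Pg=u:=\rho^{-2}P^*p$ and $Kg=k:=-mp$.
Then $\|u\|_X\leq\delta\|g\|_X$ and
\begin{equation}\label{weak}
\iint_Qu\,P^*q=\iint_Q(g+k)q\qquad\forall q\in W.
\end{equation}

Since $\theta\tau^7\rho^{-1}\leq\tau^7e^{-\tau}\leq C\tau^{-1/2}$, the product rule and \eqref{weights} give
$$
\theta\left(|k|+|k_t|+|\Delta k|\right)\leq C\rho^{-1}\tau^{-1/2}\left(|p|+|\nabla p|+|p_t|+|\Delta p|\right).
$$
By \eqref{car}, the right-hand side has norm at most $C\|g\|_X$ in $L^2(Q)$.
Thus $\|k\|_W\leq C\|g\|_X$.
Moreover $k(0)=k(T)=0$, because $\theta k\in L^2(Q)$ and $\theta^2$ is not integrable near $0$ or $T$.

Finally, replace $q$ by $\min(\theta,n)\,q$ in \eqref{weak} and let $n\to\infty$.
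As $\theta+|\theta'|\leq C\rho$, dominated convergence yields
$$
\iint_Q\theta u\,P^*q=\iint_QRq\quad\forall q\in W,\qquad R:=\theta(g+k)+\theta'u,
$$
with $\|R\|_{L^2(Q)}\leq C\|g\|_X$.
By Lemma~\ref{LT}, $\theta u\in W_0$, $P(\theta u)=R$ and $\|\theta u\|_W\leq C\|g\|_X$.
Since $\theta^{-1}\in C^1([0,T])$, it follows that $u\in W_0$ and $Pu=g+k$.
\Fin

\begin{proposition}\label{PE}
There are a linear map $S_A:X\to X\cap L^2(0,T;D)$ and a family $M\in C^1([0,T];\mathcal L(H,D))$, with $M(0)=M(T)=0$, such that all functions in the range of $M(t)$ vanish outside $\Og$ and, for every $g\in X$,
$$
AS_Ag=g+M(\theta g),\qquad\|S_Ag\|_X\leq\delta\|g\|_X.
$$
Here $M(\theta g)$ stands for the function $t\mapsto M(t)\left(\theta(t)g(t)\right)$.
\end{proposition}

\noindent{\sc Proof:}
Let $E(t):D\to D'$ be the operator of the form $E_t$.
By \eqref{weights}, $E_t(q,q)\geq e^{-14\tau}\|Aq\|^2$, so $E(t)$ is invertible.
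Also, $E$ is $C^1$ on $(0,T)$ and $(E^{-1})'=-E^{-1}E'E^{-1}$.
In operator norms,
$$
\|E^{-1}\|\leq e^{14\tau},\qquad\|E'\|\leq C\tau^7e^{-12\tau},\qquad\|(E^{-1})'\|\leq C\tau^7e^{16\tau}.
$$
Set $M=-\theta^{-1}mE^{-1}$, restricted to $H\subset D'$.
Multiplication by $m$ or $m_t$ has norm at most $C\tau^7e^{-12\tau}$ on $D$.
Therefore
$$
\|M\|+\|M'\|\leq C\tau^{14}e^{(-5-12+16)\tau}=C\tau^{14}e^{-\tau},
$$
and $M$ extends to a $C^1$ function on $[0,T]$ that vanishes at both ends.

Given $g\in X$, put $p(t)=E(t)^{-1}g(t)$ and $S_Ag=u:=\rho^{-2}Ap$.
For almost every $t$, we have $(u,Aq)=(g-mp,q)$ for all $q\in D$.
Since $A$ is self-adjoint, $u(t)\in D$ and $Au=g-mp=g+M(\theta g)\in L^2(Q)$.
Furthermore, \eqref{ce} gives
$$
\|\rho u\|^2\leq E_t(p,p)=(g,p)\leq\delta\|\rho g\|\,E_t(p,p)^{1/2}.
$$
Hence $\|\rho u\|\leq\delta\|\rho g\|$ for almost every $t$, and so $\|u\|_X\leq\delta\|g\|_X$.
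\Fin

\section{The null controllability of the coupled systems}\label{Sec4}

We first allow a control in each equation:
\begin{equation}\label{two}
\left\{
\begin{array}{ll}
Py=F(y,z)+k,\quad Az=f_0(y)+r & \text{in } Q,\\
y=z=0 \ \text{ on } \Sigma,\qquad y(\cdot\,,0)=y^0 & \text{in } \Om.
\end{array}
\right.
\end{equation}

\begin{proposition}\label{P2}
Assume \eqref{hyp}.
For every $y^0\in H$, there are $k\in W_0$ and $r\in C^0([0,T];D)$, vanishing outside $\Og\times(0,T)$ and of norm at most $C\|y^0\|$ in these spaces, such that the solution to \eqref{two} satisfies \eqref{null}.
If $f_0$ is linear, then also $r\in W_0$ and $\|r\|_W\leq C\|y^0\|$.
\end{proposition}

\noindent{\sc Proof:}
Let $(\bar y,\bar z)$ solve \eqref{two} with $k=r=0$.
Choose $\eta\in C^1([0,T])$ equal to $1$ near $0$ and to $0$ near $T$.
We look for a solution of the form
$$
y=\eta\bar y+Y,\qquad z=\eta\bar z+Z,\qquad Y\in W_0,\quad Z\in L^2(0,T;D).
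$$
The conditions $y(0)=y^0$ and $y(T)=0$ are then automatic.
The equations become
\begin{equation}\label{YZ}
PY=G(Y,Z)+k,\qquad AZ=h(Y)+r,
\end{equation}
where
\begin{align*}
G(Y,Z)&=F(\eta\bar y+Y,\eta\bar z+Z)-\eta F(\bar y,\bar z)-\eta'\bar y,\\
h(Y)&=f_0(\eta\bar y+Y)-\eta f_0(\bar y).
\end{align*}
The functions $G(0,0)$ and $h(0)$ have norm at most $C\|y^0\|$ in $C^0([0,T];H)$.
They vanish for $t$ in fixed neighborhoods of $0$ and $T$, so the same bound holds in $X$.
Moreover, $G$ and $h$ are $\ell$-Lipschitz in each argument pointwise, hence also in the norm of $X$.
Therefore
$$
\Phi(Y)=S_P\,G\bigl(Y,S_Ah(Y)\bigr)
$$
maps $X$ into itself, with Lipschitz constant at most $\delta\ell(1+\delta\ell)=3/4$.
Its fixed point $Y$ satisfies $\|Y\|_X\leq4\|\Phi(0)\|_X\leq C\|y^0\|$.

Set
$$
Z=S_Ah(Y),\qquad k=KG(Y,Z),\qquad r=M(\theta h(Y)).
$$
By Propositions~\ref{PP} and~\ref{PE}, \eqref{YZ} holds, $Y$ and $k$ belong to $W_0$, both controls vanish outside $\Og\times(0,T)$, and
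$$
\|\theta Y\|_W+\|k\|_W\leq C\|G(Y,Z)\|_X\leq C\|y^0\|.
$$

The function $\theta h(Y)$ is continuous from $(0,T)$ into $H$.
Its norm is at most $C\|y^0\|$ at all times, because $|\theta h(Y)|\leq|\theta h(0)|+\ell|\theta Y|$.
As $M(0)=M(T)=0$, we obtain $r\in C^0([0,T];D)$, with the required bound and with $r(0)=r(T)=0$.
Consequently, $z=A^{-1}(f_0(y)+r)$ is continuous in time and $z(T)=0$, which gives \eqref{null}.

If $f_0(y)=cy$, then $h(Y)=cY$.
Since $M$ is $C^1$, the function $r=cM(\theta Y)$ has norm at most $C\|y^0\|$ in $H^1(0,T;D)\subset W$.
\Fin

It remains to remove one of the two controls.
In both proofs below, $k$, $r$ and $(y,z)$ are given by Proposition~\ref{P2}.

\medskip

\noindent{\sc Proof of Theorem~\ref{T1}:}
Put $\tilde y=y+r/c$.
Then $Az=c\tilde y$ and $P\tilde y=F(\tilde y,z)+v$, where
$$
v=k+\frac1c\,Pr+F(y,z)-F(\tilde y,z).
$$
Outside $\Og\times(0,T)$ we have $k=r=0$ and $\tilde y=y$; in fact $k$ and $r$ are supported in ${\rm supp}\,\chi\times[0,T]$.
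Hence $v=v1_\Og$, and
$$
\|v\|_{L^2(Q)}\leq\|k\|_{L^2(Q)}+C\|r\|_W\leq C\|y^0\|.
$$
Since $r\in W_0$, the pair $(\tilde y,z)$ lies in the class \eqref{class}, with $\tilde y(0)=y^0$ and $\tilde y(T)=0$.
It is thus the solution to \eqref{sysv}, and it satisfies \eqref{null}.
\Fin

\noindent{\sc Proof of Theorem~\ref{T2}:}
Put $\tilde z=z+k/b$.
Then $Py=F(y,\tilde z)$ and $A\tilde z=f_0(y)+w$, where
$$
w=r+\frac1b\,Ak.
$$
As before, $w=w1_\Og$ and $\|w\|_{L^2(Q)}\leq C\|y^0\|$.
Since $k\in W_0$, we have $\tilde z\in L^2(0,T;D)\cap C^0([0,T];H)$ and $\tilde z(T)=0$.
Thus $(y,\tilde z)$ is the solution to \eqref{sysw}, and it satisfies \eqref{null}.
\Fin

\section{Appendix A: Two standard facts}\label{Sec5}

The first lemma covers \eqref{sysv} and \eqref{sysw} as particular cases.

\begin{lemma}
Assume \eqref{hyp}.
For $y^0\in H$ and $k,r\in L^2(Q)$, system \eqref{two} has exactly one solution in the class \eqref{class}.
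If $k=r=0$, then $y$ and $z$ have norm at most $C\|y^0\|$ in $C^0([0,T];H)$.
\end{lemma}

\noindent{\sc Proof:}
After substituting $z=A^{-1}(f_0(y)+r)$, we are left with
$$
Py=F\bigl(y,A^{-1}(f_0(y)+r)\bigr)+k.
$$
The right-hand side is Lipschitz in $y$ from $H$ into $H$, uniformly in $t$, and belongs to $L^2(Q)$ for $y=0$.
Picard iteration in Duhamel's formula gives a unique solution $y\in C^0([0,T];H)$, and the linear theory gives \eqref{class}.
The last assertion follows from Gronwall's lemma, since $F(0,0)=f_0(0)=0$.
\Fin

For the second lemma, recall that the Dirichlet heat equation with source in $L^2(Q)$ and initial value in $H^1_0(\Om)$ has a unique solution in $W$, which depends continuously on the data.
The same is true for $P^*$ with a prescribed final value.

\begin{lemma}\label{LT}
Let $U,R\in L^2(Q)$ satisfy $\iint_QU\,P^*q=\iint_QRq$ for all $q\in W$.
Then $U\in W_0$, $PU=R$ and $\|U\|_W\leq C\|R\|_{L^2(Q)}$.
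\end{lemma}

\noindent{\sc Proof:}
Let $\tilde U\in W$ solve $P\tilde U=R$ with $\tilde U(0)=0$.
Integration by parts gives
$$
\iint_Q(U-\tilde U)\,P^*q=\bigl(\tilde U(T),q(T)\bigr)\qquad\forall q\in W.
$$
The pair $(P^*q,q(T))$ can be chosen freely in $L^2(Q)\times H^1_0(\Om)$.
Hence $U=\tilde U$ and $\tilde U(T)=0$.
\Fin

\end{document}
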